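# Sampling Based Partition Without Key Order: Two Thresholds in the Key Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract–** A GROUP BY needs a partition that keeps equal keys together, but unlike a sort it does not need the parts to be ranges. We study how this freedom changes the number of uniform random samples needed to form $m$ parts whose largest load is within a factor $1+\epsilon$ of the best possible, with probability $1-\delta$. Our results are asymptotic, for $m\to\infty$, $\epsilon\to0$ and $m^{-O(1)}\le\delta\le1/2$, and allow fully random hash functions. The answer depends on the bound $\phi$ on the frequency of a key. For $\phi=o(\epsilon/m)$, range partition needs $t_0=2m\ln(m/\delta)/\epsilon^2$ samples to first order. Without order, no samples are needed if $\phi t_0$ tends to a limit below 1. Above this threshold, the saving is only $\kappa/\phi+o(t_0)$ samples, where $\kappa$ is given by a variational problem and grows from 1 to about 5.783. A scheme based on Good–Turing estimates attains this saving. Once $\phi m/\epsilon$ exceeds 1 by a constant, the sample size jumps to $(2+o(1))m\ln m/\epsilon^3$, although the best range partition can still be approximated from $O(t_0)$ samples.

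## 1. INTRODUCTION

Parallel query operators constrain the partition of their input in different ways. Sorting requires every part to be a range of keys. Grouping, reducing and joining require only that all items with the same key go to the same part. We call a partition with this weaker property *key-wise*.

Vojnović, Xu and Zhou [19] make this distinction and point out that range partition can serve both kinds of operator. They then bound the sample size for range partition when keys repeat. If no key has frequency above $\phi$ and $\phi m<\epsilon$, they show that about

$$\frac{2m}{\epsilon^2}\cdot\frac{1+\phi m}{(1-\phi m/\epsilon)^2}\cdot\log\frac{mn}{\delta}$$

samples suffice to split $n$ items into $m$ ranges of at most $(1+\epsilon)n/m$ items each, with probability $1-\delta$.

An operator that does not need order has more options. It can hash the keys, which takes no samples. It can also place the sampled keys individually, and so balance datasets that have no balanced range partition. We ask:

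> *Q) How many samples does a good partition need when its parts do not have to be ranges?*

One might expect order to be expensive for light keys, since light keys can be hashed. This holds only up to frequencies of order $\epsilon^2/(m\log m)$. From there up to frequencies of order $\epsilon/m$, order costs nothing, even in the leading constant. The condition $\phi m<\epsilon$ of [19] turns out to mark a second sharp threshold, at which the sample size for key-wise partition grows by a factor of order $1/\epsilon$.

### 1.1 Summary of Our Results

We compare the output with the best partition of the same kind. Let $m\to\infty$, $\epsilon\to0$ and $m^{-O(1)}\le\delta\le1/2$, and put $t_0=2m\ln(m/\delta)/\epsilon^2$. The optimal worst-case sample sizes are as follows, where $\sim$ means that the ratio tends to 1.

| Frequency bound | Range partition | Key-wise partition |
|---|---|---|
| $\phi t_0\to\beta<1$ | $\sim t_0$ | $0$ |
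| $\phi t_0\to\beta\in(1,\infty)$ | $\sim t_0$ | $\sim t_0-\kappa_\beta/\phi$ |
| $1/t_0\ll\phi\ll\epsilon/m$ | $\sim t_0$ | $\sim t_0$ |
| $\phi m/\epsilon\to c\in(0,1)$ | $\Theta(t_0)$ | $\Theta(t_0)$ |
| $\liminf\phi m/\epsilon>1$ | $\Theta(t_0)$ | $\sim 2m\ln m/\epsilon^3$ |

The upper bounds for range partition and for plain hashing are standard. Our contributions are these:

1) **Light Keys:** We give a scheme that groups keys by their sample counts, and prove that no scheme has a smaller leading constant. The coefficient $\kappa_\beta$ rises from 1 to $j_0^2\approx5.783$, where $j_0$ is the first positive zero of the Bessel function $J_0$.

2) **Heavy Keys:** We show that $(2+o(1))m\ln m/\epsilon^3$ samples suffice for key-wise partition of any dataset. Above the second threshold they are necessary, even if a perfectly balanced partition is promised to exist.

### 1.2 Outline of the Paper

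Section 2 defines the problem and treats range partition. Sections 3 and 4 treat light and heavy keys. Section 5 discusses earlier work, and Section 6 concludes. The proofs are in the Appendix.

## 2. KEY-WISE AND RANGE PARTITION

### 2.1 Approximation Guarantee

A dataset is a finite multiset of keys from $\mathbb N$. Let $h(a)$ be the fraction of its items that have key $a$, and let $h(A)=\sum_{a\in A}h(a)$. A key-wise partition divides $\mathbb N$ into parts $P_1,\dots,P_m$, and its *load* is $\max_i h(P_i)$. It is a range partition if all parts are intervals. If $h(a)\le\phi$ for all $a$, the least possible loads satisfy

$$1/m\le \mathrm{OPT}_{\rm key}\le \mathrm{OPT}_{\rm range}\le 1/m+\phi. \tag{1}$$

For the last inequality, close each range as soon as its mass reaches $1/m$.

A *scheme* receives $m,\epsilon,\delta,\phi$ and $t$ independent samples from $h$, and outputs a partition. It may use unlimited computation and randomness, including a fully random hash function.

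DEFINITION 1 (SAMPLE SIZE). *Let $t_{\rm key}$ be the least $t$ for which some scheme achieves load at most $(1+\epsilon)\mathrm{OPT}_{\rm key}$ with probability at least $1-\delta$, on every dataset with frequencies at most $\phi$. Define $t_{\rm range}$ in the same way, using range partitions and $\mathrm{OPT}_{\rm range}$.*

The guarantee in [19] is load at most $(1+\epsilon)/m$. The first four rows of the table also hold for that guarantee, because the corresponding schemes meet it. In the last row it may be infeasible, which is why we compare with the optimum.

**Standing assumption.** All limits are along sequences of parameters with $m\to\infty$, $\epsilon\to0$ and $m^{-C}\le\delta\le1/2$ for a fixed $C$. No relation between $m$ and $\epsilon$ is assumed. We write

$$L=\ln(m/\delta),\qquad t_0=2mL/\epsilon^2,\qquad t_1=2m\ln m/\epsilon^3.$$

### 2.2 Sample Size for Range Partition

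THEOREM 1. *For every $\phi>0$, we have $(1-o(1))t_0\le t_{\rm range}=O(t_0)$. If $\phi m/\epsilon\to c<1$, then both $t_{\rm range}$ and $t_{\rm key}$ are at most $(1+o(1))t_0/(1-c)^2$.*

The proof is in Appendix D. The last bound is essentially that of [19] without the term $\log n$. The lower bound is a consequence of our result for key-wise partition.

**Remark** Each of our lower bounds uses finitely many frequency vectors. By replicating items, we can realize all of them with one arbitrarily large size $n$. The bounds therefore persist if $n$ is known or sampling is without replacement. They also apply to the per-site samples of [19], since all sites may hold the same key distribution. Our upper bounds assume a uniform sample of the whole dataset.

## 3. SAMPLING-BASED PARTITION OF LIGHT KEYS

### 3.1 When is Hash Partition not Enough?

Under hashing, the mass of a part has variance up to about $\phi/m$. Under range partition from $t$ samples, it has variance about $1/(mt)$. Hashing thus acts like a free sample of size $1/\phi$, which is enough when $1/\phi$ exceeds $t_0$ by a constant factor.

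For larger $\phi$, we would like to combine hashing with a real sample. When $t\phi$ is constant, a key appears in the sample a constant number of times on average, so its frequency cannot be estimated well. However, we can estimate the total mass of the keys seen exactly $r$ times, and the spread of their frequencies.

### 3.2 Good–Turing Approach

The scheme gives each such class of keys its own group of parts, with headroom that depends on the spread within the class.

> **Good–Turing Scheme**
>
> Input: $m$, $\delta$, $\phi$
>
> Parameters: $t$, $x\ge t\phi$, an integer $R\ge2$, and $\eta>0$. Put $\gamma=\sqrt{2mL/t}$.
>
> 1. SAMPLE: Take a Poisson($t$) number of samples. Let $F_r$ be the number of keys seen exactly $r\ge1$ times. Class $K_r$ consists of the keys seen $r$ times, for $0\le r<R$, and $K_R$ consists of all other keys.
> 2. ESTIMATE: For $0\le r<R$, set
> $$\hat p_r=\frac{(r+1)F_{r+1}}t,\qquad \hat w_r=\left(\frac{(r+1)(r+2)F_{r+2}}t-\frac{t\hat p_r^2}{F_r}\right)_+.$$
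> Omit the subtracted term if $r=0$, and set $\hat w_r=0$ if $r\ge1$ and $F_r=0$. Set $\hat p_R=(1-\sum_{r<R}\hat p_r)_+$ and $\hat w_R=x\hat p_R$.
> 3. PLACE: Lay out segments of lengths $\ell_r=\hat p_r+\gamma(\sqrt{\hat p_r\hat w_r}+\eta)$, for $0\le r\le R$, separated by gaps of length $\gamma\eta$. Hash the keys of $K_0$ uniformly into segment 0. For $r\ge1$, divide segment $r$ into $|K_r|$ equal cells and put the keys of $K_r$ at their midpoints in uniformly random order.
> 4. PARTITION: Cut the whole layout into $m$ pieces of equal length. The keys in one piece form one part.

### 3.3 Necessary and Sufficient Sample Size for Light Keys

Write $\pi_r(\theta)=e^{-\theta}\theta^r/r!$.

DEFINITION 2 (SAVING COEFFICIENT). *For a probability measure $\mu$ on $(0,x]$, let*

$$p_r=\int\pi_r\,d\mu,\qquad d_r=\frac{(r+1)p_{r+1}}{p_r},\qquad d_{-1}=0,\qquad v_r=d_r-d_{r-1}.$$

*Let $\psi(\mu)=\sum_{r\ge0}p_r\sqrt{v_r}$, and let $\Psi(x)$ be its supremum over all such $\mu$. Define*

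$$\kappa(x)=x/\Psi(x)^2-x.$$

To interpret this, let $\mu$ be the law of $th(a)$ for the key $a$ of a random item. Class $r$ has mass about $p_r$. A part filled from this class has variance about $v_r/(mt)$, so it needs relative headroom $\gamma\sqrt{v_r}$. The total headroom is $\gamma\psi(\mu)$.

PROPOSITION 1. *The function $\kappa$ is nondecreasing, with $\lim_{x\to0}\kappa(x)=1$ and $\lim_{x\to\infty}\kappa(x)=j_0^2$.*

Our first main theorem says that $t$ samples do the work of $t+\kappa(t\phi)/\phi$ samples used for range partition, and that no scheme gets more out of them.

THEOREM 2. *Suppose that $\phi t_0\to\beta\in[0,\infty]$.*

*(i) If $\beta<1$, then eventually $t_{\rm key}=0$.*

*(ii) If $1\le\beta<\infty$, then*

$$\frac{t_{\rm key}}{t_0}\to\frac{x_\beta}{\beta},\qquad\text{where } x_\beta=\inf\{x>0:x+\kappa(x)>\beta\}.$$

*The Good–Turing scheme approaches this ratio arbitrarily closely.*

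*(iii) If $\beta=\infty$, then $t_{\rm key}\ge(1-o(1))t_0$.*

COROLLARY 1. *If $\phi t_0\to\beta\in(1,\infty)$, then $t_{\rm key}\sim t_0-\kappa_\beta/\phi$, where $\kappa_\beta=\beta-x_\beta$. This coefficient is nondecreasing in $\beta$, with limits 1 and $j_0^2$. If $\phi t_0\to\infty$ and $\phi m/\epsilon\to0$, then $t_{\rm key}\sim t_{\rm range}\sim t_0$.*

The proofs are in Appendix B. In the last case of the corollary, ordinary range partition is asymptotically optimal for GROUP BY. No use of hashing or of lookup tables for frequent keys improves its leading constant.

## 4. SAMPLING-BASED PARTITION OF HEAVY KEYS

### 4.1 Why do Heavy Keys Need More Samples?

Take $q$ slightly below $1/\epsilon$. Consider $(m-1)q$ keys of frequency $1/(mq)$ and $q+1$ keys of frequency $1/(m(q+1))$. Putting the smaller keys together gives a perfectly balanced partition.

Every partition has a part with at least $q+1$ keys. That part is overloaded unless it contains a constant fraction of the smaller keys. A scheme must therefore pick out keys whose frequencies, of order $\epsilon/m$, differ from the rest by a relative amount $\epsilon$. It must do so against about $m$ competitors per key.

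A range scheme avoids this search because its benchmark, the best range partition, cannot collect scattered keys either.

### 4.2 Pack-and-Fill Approach

Following Graham's approach to scheduling [8], we pack the heavy keys optimally and use the others as filler.

> **Pack-and-Fill Scheme**
>
> Input: $m$, $\epsilon$, $\delta$
>
> Parameter: $\xi\in(0,1/4)$
>
> 1. SAMPLE: Take three independent samples, with empirical frequencies $\hat h_1,\hat h_2,\hat h_3$.
> 2. SELECT: Let $H=\{a:\hat h_1(a)\ge(1-2\xi)\epsilon/m\}$.
> 3. PACK: Divide $H$ into $H_1,\dots,H_m$ so as to minimize $\max_i\hat h_2(H_i)$.
> 4. FILL: For $i=1,\dots,m$, start from $P_i=H_i$. Add unassigned keys outside $H$, in increasing order, until $\hat h_3(P_i)>1/m$. If this never happens, add all of them.

The estimated masses sum to 1, so they cannot all exceed $1/m$. Hence every key is assigned.

### 4.3 Necessary and Sufficient Sample Size for Heavy Keys

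Our second main theorem determines the sample size above the threshold $\phi m=\epsilon$.

THEOREM 3. *For every $\phi$, we have $t_{\rm key}\le(1+o(1))t_1$. If $\liminf\phi m/\epsilon>1$, then*

$$t_{\rm key}\sim\frac{2m\ln m}{\epsilon^3}.$$

*Under the latter condition, fix $\eta>0$. Every scheme with at most $(1-\eta)t_1$ samples succeeds with probability $o(1)$ on some dataset with frequencies at most $\phi$ and $\mathrm{OPT}_{\rm key}=1/m$.*

The proof is in Appendix C. For example, raising $\phi$ from $0.99\epsilon/m$ to $1.01\epsilon/m$ raises the sample size from $\Theta(m\log m/\epsilon^2)$ to $\Theta(m\log m/\epsilon^3)$.

## 5. RELATED WORK

The closest work is [19], from which we take the distinction between operators and the parameter $\phi$. It extends the sufficient sample size of Chaudhuri, Motwani and Narasayya [3] to repeated keys. Yang, Harsh and Solomonik [20] prove that one-round comparison-based range partition with $\epsilon=1$ needs $\Omega(m\log m)$ keys. Their processors may choose which keys to send, while our schemes receive a random sample but may output any partition.

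Sampling is widely used against key skew. DeWitt et al. [4] apply range partition to skewed joins. Semisorting algorithms [9, 13] detect frequent keys in a sample and hash the others. Gufler et al. [10] balance reducers using estimated cardinalities. Beame, Koutris and Suciu [1] analyze hashing under frequency bounds and prove load lower bounds when the heavy keys are given. We know of no earlier lower bound on the sample size that applies to all key-wise schemes.

With known frequencies, key-wise partition is makespan minimization [8]. Fu, Huo and Zhao [6] study makespan under weighted sampling. There, a sample reveals the size of its job and the total size must be estimated, at a cost proportional to the square root of the number of jobs. Here a sample reveals only a key, and the bounds do not depend on the number of keys.

Several ingredients come from other areas. The class estimates are due to Good [7], and the formula for $d_r$ to Robbins [17]. Grouping items by variance-to-mean ratio is used in stochastic bin packing [2]. The threshold $\sqrt{2\ln m}$ behind Theorem 3 is familiar from sparse estimation [5].

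The constant $j_0^2$ appears in the work of Johnstone and MacGibbon [15] on estimating a bounded Poisson mean. Their risk corresponds to $\sum_rp_rv_r$, whereas partitioning leads to $(\sum_rp_r\sqrt{v_r})^2$. We adapt their information inequality to this quantity, and use their asymptotic formula for the limit of $\kappa$.

## 6. CONCLUSION

In the asymptotic regime studied here, the sample size for key-wise partition has thresholds at $\phi=1/t_0$ and $\phi=\epsilon/m$. Below the first, hashing suffices. Well between the two, range partition is optimal although its order is not needed. Above the second, approaching the best partition costs a further factor of order $1/\epsilon$.

We have not determined the leading constant when $\phi m/\epsilon\to c\in(0,1)$, or the order of growth when $\phi m/\epsilon\to1$. It would also be useful to know how much independence the hash function in the Good–Turing scheme needs.

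# APPENDIX

## A. PROBABILITY BOUNDS

Besides the multiplicative Chernoff bounds, we use three known results. In the first two, $Y$ is a sum of independent variables with values in $[0,b]$, and $V$ is its variance.

**Bernstein's inequality.** Each of $Y-\mathbf EY$ and $\mathbf EY-Y$ exceeds $\sqrt{2Vs}+bs$ with probability at most $e^{-s}$. By [12, Theorem 4], this also holds for the sum of a sample without replacement, with $V$ the variance under sampling with replacement.

**Kolmogorov's lower bound** [18, Theorem 5.2.2]. For every $\xi>0$ there are $z_0,c_0>0$ with the following property. If $z\ge z_0$ and $zb\le c_0\sqrt V$, then each of $Y-\mathbf EY$ and $\mathbf EY-Y$ exceeds $z\sqrt V$ with probability at least $e^{-(1+\xi)z^2/2}$.

**Relative approximation** [16, 11]. Consider a family of sets of VC dimension at most 2, and let $p,\zeta,\delta'\in(0,1/2]$. With $O(p^{-1}\zeta^{-2}\ln(1/(p\delta')))$ samples, with probability at least $1-\delta'$, every set $A$ in the family satisfies

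$$|\hat h(A)-h(A)|\le\zeta\max\{h(A),p\}. \tag{2}$$

Asymptotic notation below may depend on fixed quantities such as $x,\tau,R,\eta,\xi$. It is uniform over datasets and over parts.

## B. LIGHT KEYS

### B.1 Proof of Proposition 1

Let $\Theta\sim\mu$, and let $N$ be Poisson($\Theta$) given $\Theta$. We have $\mathbf E[\Theta;N=r]=(r+1)p_{r+1}$ and, for $r\ge1$, $\mathbf E[\Theta^{-1};N=r]=p_{r-1}/r$. Expanding the square gives

$$w_r:=p_rv_r=\mathbf E\left[\frac{(\Theta-d_{r-1})^2}{\Theta};\,N=r\right]. \tag{3}$$

For $r\ge1$, the constant $d_{r-1}$ minimizes this expectation. Also $0\le v_r\le d_r\le x$.

*The limit at zero.* The last bound and the point mass at $x$ give $e^{-x}\sqrt x\le\Psi(x)\le\sqrt x$. Hence $\kappa(x)\to1$ as $x\to0$.

*Monotonicity.* Fix $\sigma>0$, and let $\mu'$ be the law of $(1+\sigma)\Theta$. Let $N'$ be Poisson($\sigma\Theta$), independent of $N$ given $\Theta$. Put $p_{rs}=\mathbf P[N=r,N'=s]$ and

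$$w_{rs}=\min_y\mathbf E[(\Theta-y)^2/\Theta;\,N=r,N'=s],$$

except that $y=0$ is imposed when $r=s=0$. The conditional law of $\Theta$ on this event depends only on $r+s$. By (3) and Cauchy–Schwarz,

$$\frac{\psi(\mu')}{\sqrt{1+\sigma}}=\sum_{r,s}\sqrt{p_{rs}w_{rs}}\le\sum_r\Big(p_r\sum_sw_{rs}\Big)^{1/2}.$$

Use the admissible choice $y=(1-b)d_{r-1}+bs/\sigma$. Given $\Theta$, the variable $N'/\sigma$ has mean $\Theta$ and variance $\Theta/\sigma$. Therefore

$$\sum_sw_{rs}\le p_r\min_b\{(1-b)^2v_r+b^2/\sigma\}=\frac{p_rv_r}{1+\sigma v_r}.$$

The function $z/\sqrt{1+\sigma z^2}$ is concave for $z\ge0$, so Jensen's inequality gives

$$\frac{1+\sigma}{\psi(\mu')^2}\ge\frac1{\psi(\mu)^2}+\sigma.$$

Multiply by $x$ and take the infimum over $\mu$. The result is $\kappa((1+\sigma)x)\ge\kappa(x)$.

*The bound $\kappa\le j_0^2$.* Let $\mu$ have density $u^2$, where $u(\theta)$ is proportional to $J_0(j_0\sqrt{\theta/x})$. This function is smooth on $[0,x]$, vanishes at $x$, and satisfies $(\theta u')'=-j_0^2u/(4x)$. Hence $4\int\theta u'^2=j_0^2/x$.

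Put $g_r=\pi_ru^2$. The product $(\theta-d_{r-1})g_r$ vanishes at both endpoints, so $p_r=-\int(\theta-d_{r-1})g_r'$. By (3) and Cauchy–Schwarz,

$$p_r^2\le w_r\int\theta\,\pi_r\big[(r/\theta-1)u+2u'\big]^2d\theta.$$

Divide by $w_r$ and sum over $r$. The Poisson mean and variance both equal $\theta$, so

$$\sum_r\frac{p_r}{v_r}\le\int(u^2+4\theta u'^2)\,d\theta=1+\frac{j_0^2}x.$$

By convexity of $z^{-1/2}$,

$$\Psi(x)^2\ge\psi(\mu)^2\ge\frac{x}{x+j_0^2}. \tag{4}$$

This is the bound $\kappa(x)\le j_0^2$.

*The limit at infinity.* Johnstone and MacGibbon [15] prove that, for $N\sim$ Poisson($\theta$),

$$\rho(x):=\inf_{y(\cdot)}\sup_{0<\theta\le x}\frac{\mathbf E(y(N)-\theta)^2}{\theta}=1-\frac{j_0^2}x+o(1/x).$$

They express the constant as the principal Dirichlet eigenvalue of the unit disc. Every estimator with a finite supremum has $y(0)=0$. By Cauchy–Schwarz and (3), every $\mu$ therefore satisfies $\psi(\mu)^2\le\sum_rw_r\le\rho(x)$. Hence $\kappa(x)\ge j_0^2-o(1)$. □

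### B.2 Analysis of the Good–Turing Scheme

LEMMA 1. *Fix $x>0$ and $\tau>\Psi(x)^2$, and let $t=\tau t_0$. If eventually $t\phi\le x$, then $\limsup t_{\rm key}/t_0\le\tau$.*

PROOF. Here $\gamma=\epsilon/\sqrt\tau$. Choose $R$ large, and then $\eta$ small, so that

$$\Psi(x)+\sqrt x\,\mathbf P[\mathrm{Poisson}(x)\ge R]+(2R+1)\eta<\sqrt\tau. \tag{5}$$

*The estimates.* Let $\theta_a=th(a)\le x$, and let $\mu$ put mass $h(a)$ at $\theta_a$ for each key $a$. The sample counts are independent Poisson($\theta_a$) variables. Define

$$B_r=h(K_r),\qquad C_r=\sum_{a\in K_r}h(a)\theta_a,\qquad A_r=|K_r|/t\quad(r\ge1).$$

Let $W_0=C_0$. For $r\ge1$, let $W_r=C_r-B_r^2/A_r$, or 0 if $K_r$ is empty. Then $0\le W_r\le xB_r$.

For $r<R$, both $B_r$ and $\hat p_r$ have mean $p_r$. Both $C_r$ and $(r+1)(r+2)F_{r+2}/t$ have mean $(r+1)p_{r+1}$. For $1\le r<R$, the mean of $A_r$ is $p_{r-1}/r$.

Each of these variables has mean $O(1)$ and is a sum of independent nonnegative terms of size $O(1/t)$. By Bernstein's inequality, with probability $1-o(\delta)$ they are all within $O(\sqrt{L/t})=o(\gamma)$ of their means. Fix a sample with this property. Then $\hat p_r=B_r+o(\gamma)$ for every $r\le R$.

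The function $\sqrt{B(C-B^2/A)_+}$, extended by 0 at $A=0$, is continuous on $[0,\infty)^3$. So is $\sqrt{BC}$, which covers $r=0$. Uniform continuity on bounded sets gives

$$\sqrt{\hat p_r\hat w_r}=\sqrt{B_rW_r}+o(1)=\sqrt{p_rw_r}+o(1)\qquad(r<R).$$

For the last class, $\sqrt{\hat p_R\hat w_R}=\sqrt x\,\hat p_R$. This is at least $\sqrt{B_RW_R}-o(1)$ and at most $\sqrt x\,\mathbf P[\mathrm{Poisson}(x)\ge R]+o(1)$. Consequently,

$$B_r+\gamma\big(\sqrt{B_rW_r}+\eta-o(1)\big)\le\ell_r\le B_r+O(\gamma)\qquad(r\le R). \tag{6}$$

By (5), the total length $\ell$ of the layout eventually satisfies $1\le\ell\le1+\epsilon$.

*The loads.* Suppose that a piece meets segment $r$ in length $z\le\ell/m$, and let $Y$ be the mass it receives from $K_r$. For $r=0$, each key is included independently with probability $z/\ell_0$. For $r\ge1$, the piece receives a sample without replacement of at most $z|K_r|/\ell_r+1$ keys. The frequencies in a nonempty class $K_r$ have population variance $W_r/(t|K_r|)$.

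In both cases, the mean of $Y$ is at most $zB_r/\ell_r+x/t$, and the variance in Bernstein's inequality is at most $zW_r/(t\ell_r)+x^2/t^2$. There are at most $m+R$ intersections of pieces with segments. Apply the inequality with $s=L+\ln4$, using $L/t=\gamma^2/(2m)$ and $W_r\le x\ell_r$. With probability at least $1-\delta/2$, every intersection satisfies

$$Y\le\frac{zB_r}{\ell_r}+\frac\gamma m\sqrt{\frac{mzW_r}{\ell_r}}+o(\gamma/m).$$

A piece that meets only one segment thus has mass at most

$$\frac{\ell}{m\ell_r}\big(B_r+\gamma\sqrt{W_r\ell_r}+o(\gamma)\big)\le\frac\ell m.$$

The last step uses (6) and $\sqrt{W_r\ell_r}=\sqrt{W_rB_r}+o(1)$. A piece that meets several segments contains a whole gap. Since $B_r\le\ell_r$, its mass is at most $\ell/m-\gamma\eta+O(\gamma/m)\le\ell/m$. So every part has mass at most $(1+\epsilon)/m$.

Finally, $\lceil(1+\eta)t\rceil$ samples supply the Poisson sample except with probability $e^{-\Omega(t)}=o(\delta)$. The total failure probability is eventually below $\delta$, and $\eta$ can be arbitrarily small. □

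### B.3 A Lower Bound for All Schemes

LEMMA 2. *Fix $x>0$ and $0<\tau<\Psi(x)^2$, and let $t=\tau t_0$. If $\liminf t\phi>x$, then $\liminf t_{\rm key}/t_0\ge\tau$.*

PROOF. Each $p_r$ is positive and weakly continuous in $\mu$. By Fatou's lemma, we can fix a measure $\mu$ supported on finitely many rational points of $(0,x]$ with $\psi(\mu)>\sqrt\tau$. Suppose that, along a subsequence, a scheme meets the guarantee with at most $(1-\eta)t$ samples, for a fixed $\eta>0$.

*The input.* Let $U=\lceil t^2\rceil$. Give each key $a\le U$ an independent weight $\theta_a$. It equals the atom $\theta$ with probability $t\mu(\{\theta\})/(U\theta)$, and is 0 otherwise. Put $\Lambda=\sum_a\theta_a$ and $h(a)=\theta_a/\Lambda$.

Draw independent counts $N_a\sim$ Poisson($\theta_a$), and list the corresponding items in random order. Given the weights and its length, the list consists of independent samples from $h$. Run the scheme on the start of the list, and output a fixed partition if the list is too short.

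Write $\omega=t/m$, so that

$$\sqrt{2L\omega}=\epsilon\omega/\sqrt\tau,\qquad 1\ll\sqrt\omega\ll\epsilon\omega. \tag{7}$$

By Bernstein's inequality, $\Lambda=t+O(\sqrt{tL})=t(1+o(\epsilon))$ with probability $1-o(\delta)$. In that case all frequencies are at most $\phi$, and the list is long enough except with probability $o(\delta)$. Also, (1) gives $\Lambda\cdot\mathrm{OPT}_{\rm key}\le\Lambda/m+x$.

Let $X_i=\sum_{a\in P_i}\theta_a$. It follows that there is a deterministic $\omega'=(1+\epsilon+o(\epsilon))\omega$ with

$$\mathbf P[\max_iX_i>\omega']\le\delta+o(\delta). \tag{8}$$

*The remaining uncertainty.* Condition on all counts, the order of the list and the scheme's randomness. The partition is then fixed, and the weights are still independent. Let $e_r$ and $s_r^2$ be the mean and variance of $\theta_a$ given $N_a=r$. We have

$$\mathbf E[\theta_a;N_a=r]=\frac tUp_r,\qquad \mathbf E[\theta_a^2;N_a=r]=\frac tU(r+1)p_{r+1}.$$

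Thus $s_r^2/e_r=d_r-e_r$. Moreover, $e_r=d_{r-1}$ for $r\ge1$, and $e_0=O(t/U)=o(1)$. The sums

$$M=\sum_ae_{N_a},\qquad S=\sum_as_{N_a}\sqrt{e_{N_a}}$$

therefore have means $t$ and $t(\psi(\mu)-o(1))$. Their terms are independent, nonnegative and bounded, so their variances are $O(t)$. With probability $1-o(1)$,

$$M=t(1+o(\epsilon)),\qquad S\ge t(\psi(\mu)-o(1)). \tag{9}$$

Fix counts satisfying (9). Let $E_i$ and $V_i$ be the conditional mean and variance of $X_i$. Then $V_i\le xE_i$ and $\sum_iE_i=M$. Cauchy–Schwarz within each part gives $\sum_i\sqrt{E_iV_i}\ge S$. We show that $\max_iX_i>\omega'$ with conditional probability at least $16\delta/9$, which contradicts (8).

*Case 1: some $E_i>\omega'+3\sqrt{xE_i}$.* By Chebyshev's inequality, $X_i>\omega'$ with probability at least $8/9\ge16\delta/9$.

*Case 2: there is no such $i$.* Then every $E_i$ is at most some $\omega''\ge\omega'$ with

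$$\omega''=\omega'+O(\sqrt\omega)=(1+\epsilon+o(\epsilon))\omega.$$

By (7) and (9),

$$\sum_i(\omega''-E_i)=(1+o(1))\epsilon t,\qquad \sum_i\sqrt{2LV_i}\ge S\sqrt{\frac{2L}{\omega''}}\ge\Big(\frac{\psi(\mu)}{\sqrt\tau}-o(1)\Big)\epsilon t.$$

Fix $\alpha<1$ with $\alpha\psi(\mu)>\sqrt\tau$. The $m$ numbers

$$D_i=\alpha\sqrt{2LV_i}-(\omega''-E_i)$$

have a positive average of order $\epsilon\omega$, and each is at most $O(\epsilon\omega)$. Hence $\Omega(m)$ of them are at least a positive constant times $\epsilon\omega$.

For each such $i$, we have $\alpha\sqrt{2LV_i}\ge D_i$, so $V_i=\Omega(\omega)$ by (7). Then $L/V_i=O(\epsilon^2)\to0$, and Kolmogorov's bound applies with $z=\alpha\sqrt{2L}$ and $1+\xi=1/\alpha$:

$$\mathbf P[X_i>\omega']\ge\mathbf P\big[X_i-E_i>\alpha\sqrt{2LV_i}\big]\ge e^{-\alpha L}\ge\delta m^{-\alpha}.$$

The $X_i$ are conditionally independent. So one of them exceeds $\omega'$ with probability at least $1-e^{-Z\delta}$, where $Z=\Omega(m^{1-\alpha})\to\infty$. By concavity in $\delta\in[0,1/2]$, this is at least $2\delta(1-e^{-Z/2})$, which eventually exceeds $16\delta/9$. □

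### B.4 Proof of Theorem 2 and Corollary 1

For (i), hash all keys uniformly. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ the load is at most

$$\frac1m+\sqrt{\frac{2L\phi}m}+\phi L=\frac{1+(\sqrt\beta+o(1))\epsilon}{m}.$$

For (ii), the function $x+\kappa(x)=x/\Psi(x)^2$ is strictly increasing by Proposition 1. If $x>x_\beta$, apply Lemma 1 with $\Psi(x)^2<\tau<x/\beta$. If $0<x<x_\beta$, apply Lemma 2 with $x/\beta<\tau<\Psi(x)^2$. Then let $x\to x_\beta$.

For (iii), Lemma 2 applies for every $x$, and $\liminf_{x\to\infty}\Psi(x)\ge1$ by (4).

For the corollary, $\kappa(0+)=1$ gives $x_\beta>0$ when $\beta>1$. The bounds on $\kappa$ give $1\le\kappa_\beta\le\min\{\beta,j_0^2\}$. Monotonicity of $\kappa$ gives $x_{\beta+s}\le x_\beta+s$ for $s>0$, so $\kappa_\beta$ is nondecreasing. As $\beta\to\infty$, we have $x_\beta\to\infty$ and $\kappa_\beta\ge\kappa(x_\beta-)\to j_0^2$. The last assertion combines (iii) with Theorem 1. □

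## C. HEAVY KEYS

This appendix proves Theorem 3.

### C.1 Analysis of the Pack-and-Fill Scheme

Fix $\eta>0$, and choose $\xi$ so that $(1+\eta)(1-\xi)^2(1-3\xi)>1$. Write $z=\mathrm{OPT}_{\rm key}\ge1/m$.

*Select.* Apply (2) to singletons, with $p=\epsilon/m$, $\zeta=\xi$ and $\delta'=\delta/4$. This takes $O((m/\epsilon)\ln(m/\epsilon))=o(t_1)$ samples. When (2) holds, keys in $H$ have frequency at least $u=(1-3\xi)\epsilon/m$, and all other keys have frequency at most $(1-\xi)\epsilon/m$. Fix such a set $H$.

*Pack.* Let the second sample have size $t=\lceil(1+\eta)t_1\rceil$. Restrict a fixed optimal partition to $H$. By the Chernoff bound, its estimated load exceeds $(1+\xi\epsilon)z$ with probability at most

$$m\exp(-tz\xi^2\epsilon^2/3)=m^{-\Omega(1/\epsilon)}=o(\delta).$$

Outside this event, $\hat h_2(H_i)\le(1+\xi\epsilon)z$ for every $i$.

If $h(H_i)>(1+\epsilon)z$, then $H_i$ has a minimal subset $A$ with $h(A)>(1+\epsilon)z$. Its size is at most

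$$s=\lfloor(1+\epsilon)z/u\rfloor+1=(1+o(1))\frac{mz}{(1-3\xi)\epsilon}.$$

Since $|H|\le1/u\le ms$, the number of subsets of $H$ of size at most $s$ is at most $m^s(1+1/m)^{|H|}\le(em)^s$. For a fixed set with $h(A)>(1+\epsilon)z$,

$$\mathbf P[\hat h_2(A)\le(1+\xi\epsilon)z]\le\exp\left(-\frac{tz(1-\xi)^2\epsilon^2}{2(1+\epsilon)}\right).$$

The union bound over these subsets is at most

$$\exp\left(-\frac{mz\ln m}{\epsilon}\Big[(1+\eta)(1-\xi)^2-\frac1{1-3\xi}-o(1)\Big]\right)=o(\delta).$$

So, with probability $1-o(\delta)$, every $H_i$ has mass at most $(1+\epsilon)z$.

*Fill.* For each $i$, the sets $H_i\cup(I\setminus H)$, with $I$ an interval, form a family of VC dimension at most 2. Apply (2) to each family, with $p=1/m$, $\zeta=\xi\epsilon/2$ and $\delta'=\delta/(4m)$. This takes $O(t_0)=o(t_1)$ samples. Every such set with estimated mass at most $1/m$ then has true mass at most $(1+\xi\epsilon)/m$.

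A part that received filler consists of such a set and at most one further key outside $H$. Its mass is at most

$$\frac{1+\xi\epsilon}m+\frac{(1-\xi)\epsilon}m\le(1+\epsilon)z.$$

Every other part equals $H_i$. The scheme fails with probability at most $\delta/2+o(\delta)$ and uses $(1+\eta+o(1))t_1$ samples. □

### C.2 A Lower Bound for All Schemes

Fix small $\xi>0$, and let $q=\lfloor(1-\xi)/\epsilon\rfloor$. Since $\liminf\phi m/\epsilon>1$, we may assume that $1/(mq)\le\phi$. From the keys $1,\dots,mq+1$, choose a uniformly random set $S$ of size $q+1$. Give the keys in $S$ frequency $1/(m(q+1))$, and the others frequency $1/(mq)$. Then $\mathrm{OPT}_{\rm key}=1/m$.

Some part of the output contains at least $q+1$ of these keys. Let $T$ be the first $q+1$ keys of the first such part, and let $y=|T\cap S|/(q+1)$. Then

$$h(T)=\frac1m\Big(1+\frac{1-y}q\Big).$$

Success therefore requires $y\ge1-\epsilon q\ge\xi$. We show that $\mathbf Ey\to0$ for every scheme with

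$$t=\lfloor2(1-\xi)mq^3\ln m\rfloor\sim(1-\xi)^4t_1$$

samples. This suffices, by Markov's inequality and because $\xi$ can be arbitrarily small.

Let $N_a$ be the sample count of key $a$, and put $\lambda=t/(mq)$. Call $a$ *low* if

$$N_a<\lambda-\sqrt{2(1-\xi/2)\lambda\ln m}.$$

For $a\in S$, the count has variance at most $\lambda$ and mean at least

$$\lambda-\lambda/q\ge\lambda-\sqrt{2(1-\xi)\lambda\ln m}.$$

By Chebyshev's inequality, such a key is low with probability $O(1/\ln m)$.

For $a\notin S$, the count has mean $\lambda$ and variance $(1-o(1))\lambda$, and $(\ln m)/\lambda=O(q^{-2})\to0$. By Kolmogorov's bound, such a key is low with probability at least $m^{-1+\xi/4}$. Given $S$, these events are pairwise nonpositively correlated, because multinomial counts are negatively associated [14]. The number of low keys outside $S$ thus has variance at most its mean. Consequently, the total number $D$ of low keys is at least $qm^{\xi/4}/4$ with probability $1-o(1)$.

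Given the sample, the posterior probability of $S$ is proportional to $\prod_{a\in S}(q/(q+1))^{N_a}$. Exchanging two keys shows that the posterior probability of $a\in S$ is nonincreasing in $N_a$. These probabilities sum to $q+1$, so a key that is not low belongs to $S$ with posterior probability at most $\min\{1,(q+1)/D\}$.

The set $T$ depends only on the sample and the scheme's randomness. Counting the low keys of $S$ and the other keys of $T$ separately gives

$$\mathbf Ey\le O(1/\ln m)+\mathbf E\min\{1,(q+1)/D\}\to0.\qquad\square$$

## D. RANGE PARTITION

This appendix proves Theorem 1.

*The bound $O(t_0)$.* Apply (2) to intervals, with $p=1/m$, $\zeta=\epsilon/3$ and $\delta'=\delta$. Output a range partition of least estimated load. Its true load is at most

$$\frac{1+\zeta}{1-\zeta}\,\mathrm{OPT}_{\rm range}\le(1+\epsilon)\mathrm{OPT}_{\rm range}.$$

*The bound for $c<1$.* Take $t=mr-1$ samples, and use every $r$th order statistic as a right endpoint. Represent the samples as images of uniform variables under the quantile function of $h$. The mass of each range is then at most $\phi$ plus a sum of $r$ consecutive uniform spacings. This sum has the law of the $r$th smallest of $t$ uniform variables.

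Put $\epsilon'=\epsilon-m\phi$. A given range has mass above $(1+\epsilon)/m$ with probability at most

$$\mathbf P\Big[\mathrm{Bin}\Big(t,\frac{1+\epsilon'}m\Big)\le r-1\Big]\le\exp\Big(-\frac{t\epsilon'^2}{2m(1+\epsilon')}\Big),$$

since $r-1\le t/m$. This is at most $\delta/m$ for some $t=(1+o(1))t_0/(1-c)^2$. By (1), the output meets both guarantees of Definition 1.

*The lower bound.* Let $\phi'=\epsilon^2/m$, and take any dataset with frequencies at most $\phi'$. Split each key into $\lceil\phi'/\phi\rceil$ consecutive keys of equal frequency. The new frequencies are at most $\min\{\phi,\phi'\}$, and a sample from the original dataset yields one from the new dataset by choosing copies uniformly.

Run a range scheme on the new dataset. By (1), with probability at least $1-\delta$ its load is at most $(1+\epsilon)(1/m+\phi')$. Assign each original key to the range that holds its first copy. Each part gains mass at most $\phi'$, so the result is a key-wise partition of load at most $(1+\epsilon+3\epsilon^2)/m$.

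Thus $t_{\rm range}$ is at least the key-wise sample size for accuracy $\epsilon+3\epsilon^2$ and frequency bound $\phi'$. Since $\phi't_0=2L\to\infty$, Theorem 2(iii) shows that this is at least $(1-o(1))t_0$. □
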